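\documentclass[article,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tA}{\widetilde{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Rr}{R_{\mathrm{right}}}
\newcommand{\Rl}{R_{\mathrm{left}}}
\newcommand{\bH}{\overline{H}}
\newcommand{\bI}{\overline{I}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{On the Upload Cost of Secure Distributed Matrix Multiplication from the Left and the Right}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In one-sided secure matrix multiplication, a private matrix $A$ is shared among $N$ servers, any $\ell$ of which may collude, and a user downloads $AB$ for a public matrix $B$. The capacity $(N-\ell)/N$ is attained with the smallest possible upload, which is $N/(N-\ell)$ times the size of $A$. We ask what happens when the same shares must also deliver $CA$ for a public matrix $C$, as they must whenever an algorithm uses both $A$ and its transpose. We take $1\le\ell<N$ and $A$ uniform over a fixed finite field, and we let both dimensions of $A$ grow relative to the free dimension of $B$ and $C$. We study two operating points. $(a)$ If $N-\ell\ge2$, approaching capacity on both sides requires an upload cost of exactly $2N/(N-\ell)$. Thus two independent sharings of $A$ are asymptotically optimal, both in storage and in randomness. $(b)$ At the minimum upload cost, the product of the two rates is at most $(N-\ell)/N^2$, and every point of this curve with both rates at least $2/N$ is achievable. In particular, the best common rate is $\sqrt{N-\ell}/N$ when $N-\ell\ge4$. The converses hold for arbitrary nonlinear schemes. They rest on a structure lemma for matrix queries, which we derive from the entropic polynomial Freiman--Ruzsa theorem.
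\end{abstract}

\section{Introduction}
A large matrix is often placed on remote servers once and then used many times. If the matrix is sensitive, it has to be stored in a form that hides it and still permits computation. Many algorithms use such a matrix in two directions. Iterative least squares alternates between products with $A$ and with $A^T$, and a layer of a neural network is multiplied on one side in the forward pass and on the other side in the backward pass.

Chang and Tandon \cite{CT} formulated the capacity problem for secure distributed matrix multiplication. In their one-sided model, $A$ is hidden from any $\ell$ of $N$ servers and $B$ is public. They proved that the best ratio of desired to downloaded information is $(N-\ell)/N$. Their scheme cuts $A$ into $N-\ell$ blocks of rows and applies a ramp version of Shamir's secret sharing \cite{Shamir}. Its upload is $N/(N-\ell)$ times the size of $A$, which is also optimal (see \cite[Lemma 1]{Kakar}).

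This scheme has an orientation. If the public matrix arrives on the left, each server returns a matrix as large as the whole product, and the rate drops to $1/N$. A second sharing, by columns, restores the capacity and doubles the upload. That seems wasteful, since both sharings describe the same matrix. Without security it is wasteful: a single server holding $A$ answers on both sides at rate $1$, and even if the load is spread evenly, a server holding one block of rows and one block of columns stores their intersection only once. We ask whether any saving survives the security constraint, and what rates remain if the user refuses to upload more than the minimum.

Work following \cite{CT} has improved the schemes for two private matrices \cite{GASP}, treated batches \cite{JJ}, and traded upload against download \cite{Kakar,CT2,Mital}. In these problems, the side on which a matrix will be multiplied is known when it is encoded. The closest work to our question is that of Dutta et al.\ \cite{Dutta}, on error-resilient neural network training without security. They point out that keeping two encodings of a weight matrix is expensive, and they serve both passes from one encoding based on a grid partition. Grid partitions also underlie \cite{Yu} and the secure codes of \cite{Aliasgari}. We are not aware of an earlier converse for the two download rates of one secure encoding. The results above only place the upload needed for capacity on both sides between $N/(N-\ell)$ and $2N/(N-\ell)$.

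\textit{Main Contributions:} We consider a uniform matrix $A\in\F^{m\times n}$ over a fixed finite field, and public matrices $B\in\F^{n\times p}$ and $C\in\F^{p\times m}$, in the limit $p/\min(m,n)\to0$. We assume $1\le\ell<N$. The encoder, the servers and the decoder may apply arbitrary functions. As in \cite{CT}, the decoder does not use the encoder's keys.
\begin{itemize}
\item We first require capacity on both sides. For $N-\ell\ge2$, we show that the optimal upload cost is $2N/(N-\ell)$. Asymptotically, every server must store twice as much as in \cite{CT}, and the user must generate twice as much randomness.
\item We next require the minimum upload cost. We show that the product of the two rates is at most $(N-\ell)/N^2$, and we attain every point of this curve at which both rates are at least $2/N$. For fixed $\ell$, we also determine the best product up to a constant factor, uniformly in $N$, at every feasible upload cost up to $3/2$.
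\end{itemize}

The difficulty in the converses is that a nonlinear share need not consist of rows or columns. We show that what a group of servers reveals in answer to a random $B$ is accounted for by one linear space of row combinations, and that the group essentially knows these combinations in full. The proof uses the polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners and Tao \cite{GGMT1,GGMT2}. Entropic sumset inequalities have also been used for converses in distributed linear computation by Sun \cite{Sun}. We borrow three further standard devices: entropy increments \cite{Tao}, extremal minimizers of a submodular function \cite{Hamidoune}, and conditionally independent copies \cite{ZY}.

Section \ref{Sec:Model} sets up the problem. Section \ref{Sec:Capacity} treats capacity on both sides, and Section \ref{Sec:Minimum} treats minimum and near-minimum upload. Section \ref{Sec:Conclusion} lists what remains open.

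\section{System Model and Problem Formulation\label{Sec:Model}}
Fix a finite field $\F$ with $q$ elements and integers $1\le\ell<N$, and put
\begin{align}
k=N-\ell .
\end{align}
All logarithms are to base $q$, and all random variables in a scheme take finitely many values. The private matrix $A$ is uniform on $\F^{m\times n}$. The user applies a randomized encoder to $A$ and sends a share $\tA_i$ to server $i\in[1:N]$. A set used as a subscript denotes the corresponding tuple. The security constraint is
\begin{align}
I(A;\tA_\cL)=0\quad\text{for all }\cL\subseteq[1:N],\ |\cL|\le\ell.\label{Eq:Secure}
\end{align}

After the upload, a public matrix is announced. For $B\in\F^{n\times p}$, server $i$ returns a function $Z_i^B$ of its share. For $C\in\F^{p\times m}$, it returns a function $Y_i^C$ of its share. The answers to the zero matrix are empty. The decodability constraints are
\begin{align}
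H(AB\mid Z_1^B,\dots,Z_N^B)=0,\qquad H(CA\mid Y_1^C,\dots,Y_N^C)=0\label{Eq:Decode}
\end{align}
for every fixed $B$ and $C$. The upload cost and the two rates of a scheme are
\begin{align}
\sigma=\frac{\sum_iH(\tA_i)}{mn},\qquad
\Rr=\min_{B\ne0}\frac{H(AB)}{\sum_iH(Z_i^B)},\qquad
\Rl=\min_{C\ne0}\frac{H(CA)}{\sum_iH(Y_i^C)}.
\end{align}

A triple $(\sigma,\Rr,\Rl)$ is \emph{achievable} if there is a sequence of schemes, with $p/\min(m,n)\to0$, whose upload costs are at most $\sigma+o(1)$ and whose rates are at least $\Rr-o(1)$ and $\Rl-o(1)$. Our schemes and converses apply to every such sequence of dimensions. The converses use only the average download over uniform $B$ and $C$, so they do not depend on exceptional public matrices of low rank.

Each rate is at most $k/N$ by \cite[Theorem 1]{CT}. The shares determine $A$ by (\ref{Eq:Decode}), so $mn=H(A\mid\tA_\cL)\le\sum_{i\notin\cL}H(\tA_i)$. Averaging over all $\cL$ of size $\ell$ gives the known bound
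\begin{align}
\sigma\ge N/k.\label{Eq:MinUpload}
\end{align}
We study the following two operating points.

\noindent$(a)$ \textit{Capacity on Both Sides:} We require $\Rr=\Rl=k/N$, and write $\sigma^*$ for the infimum of the upload costs achievable with these rates.

\noindent$(b)$ \textit{Minimum Upload:} We require $\sigma=N/k$, and ask which pairs of rates are achievable.

\section{Capacity on Both Sides with $\ell$ Colluding Servers\label{Sec:Capacity}}
Our main result says that the second sharing cannot be avoided or compressed, unless all servers but one may collude.

\begin{theorem}\label{Thm:Capacity}
For the $(N,\ell)$ problem of Section \ref{Sec:Model},
\begin{align}
\sigma^*=\begin{cases}\dfrac{2N}{N-\ell},&N-\ell\ge2,\\[2mm] N,&N-\ell=1.\end{cases}
\end{align}
Moreover, if $k\ge2$, every sequence of schemes with $p/\min(m,n)\to0$ and both rates tending to $k/N$ satisfies
\begin{align}
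H(\tA_i\mid\tA_\cT)\ge\Big(\frac2k-o(1)\Big)mn\label{Eq:PerServer}
\end{align}
for every server $i$ and every set $\cT$ of $\ell-1$ other servers. Its randomness satisfies $H(\tA_{[1:N]}\mid A)\ge(2\ell/k-o(1))mn$.
\end{theorem}

The following example shows the obstruction and the idea of the converse.

\begin{example}\label{Ex:Three}
$(N=3,\ell=1)$ Let $A=(a_{ij})$ be a $2\times2$ matrix, and let $K_1,\dots,K_4$ be independent uniform keys. Sharing $A$ once by rows and once by columns gives
\begin{align}
\tA_1&=(K_1,\ K_2,\ K_3,\ K_4),\nonumber\\
\tA_2&=(K_1+a_{11},\ K_2+a_{12},\ K_3+a_{11},\ K_4+a_{21}),\nonumber\\
\tA_3&=(K_1+a_{21},\ K_2+a_{22},\ K_3+a_{12},\ K_4+a_{22}).
\end{align}
Both rates are $2/3$. Server $2$ holds two masked copies of $a_{11}$. Setting $K_3=K_1$ would remove this duplication, but server $3$ would then learn $a_{21}-a_{12}$.

Now encode an independent matrix $A'$ with the same share for server $1$, and let $\tA_3'$ be the new share of server $3$. The share $\tA_2$ is independent of $(A,A')$, whereas $\tA_2-\tA_3'$ consists of four independent linear forms in $(A,A')$. This certifies that $\tA_3'$ carries at least four symbols. The converse constructs such a certificate for an arbitrary scheme.
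\end{example}

\noindent\textit{Proof of Theorem \ref{Thm:Capacity}}

We give the scheme, then three lemmas, and then the converse.

\subsection{Achievable Scheme\label{Sec:Scheme}}
All our schemes are built from one construction. Call matrices $G_i\in\F^{m\times m'}$ and $D_i\in\F^{n'\times n}$, $i\in[1:N]$, a \emph{spanning family} if, for every set $\cJ$ of $k$ servers, the map
\begin{align}
(W_i)_{i\in\cJ}\mapsto\sum_{i\in\cJ}G_iW_iD_i,\qquad W_i\in\F^{m'\times n'},\label{Eq:Span}
\end{align}
is onto $\F^{m\times n}$. Given such a family, the user draws $\tA_1,\dots,\tA_N\in\F^{m'\times n'}$ uniformly subject to
\begin{align}
A=\sum_{i=1}^NG_i\tA_iD_i .
\end{align}
If $|\cL|=\ell$, surjectivity for $\cJ=\cL^c$ shows that every value of $(A,\tA_\cL)$ has the same number of completions. Hence $\tA_\cL$ is uniform given $A$, and (\ref{Eq:Secure}) holds. Server $i$ answers with $Z_i^B=\tA_iD_iB$ or $Y_i^C=CG_i\tA_i$. The user recovers $AB=\sum_iG_iZ_i^B$ or $CA=\sum_iY_i^CD_i$. We have $H(AB)=m\rank B$ and $H(Z_i^B)\le m'\rank B$, and similarly on the left. Therefore,
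\begin{align}
\sigma\le\frac{Nm'n'}{mn},\qquad\Rr\ge\frac m{Nm'},\qquad\Rl\ge\frac n{Nn'}.\label{Eq:Performance}
\end{align}

The row scheme of \cite{CT}, written in parity-check form, is the case $D_i=I$ and $G_i=(1,x_i,\dots,x_i^{k-1})^T\otimes I$ with distinct $x_i$. If $q<N$, take the $x_i$ in a fixed extension field and replace each entry by its multiplication matrix over $\F$. Deleting surplus rows of the $G_i$ handles divisibility, so that $m'=m/k+O(1)$. This achieves
\begin{align}
(\sigma,\Rr,\Rl)=(N/k,\ k/N,\ 1/N).\label{Eq:RowScheme}
\end{align}
For $k=1$, this and (\ref{Eq:MinUpload}) prove the theorem. For $k\ge2$, the user runs the row scheme and its transpose with independent randomness. The two views of any $\ell$ servers are jointly uniform given $A$, so the combined scheme is secure. It achieves $(2N/k,k/N,k/N)$.

\subsection{Three Lemmas\label{Sec:Lemmas}}
Asymptotic notation refers to a sequence with $p/\min(m,n)\to0$, and constants may depend on $\F$ and $N$. From now on, $B$ is uniform on $\F^{n\times p}$ and independent of all variables that are not defined in terms of it. A finite random variable $\theta$, possibly defined on an extension of the probability space, is \emph{light} if $H(\theta)=o(mn)$. For a space $U$ of row vectors, $UM$ denotes the collection $(uM)_{u\in U}$. We define $MV$ in the same way for a space $V$ of column vectors. In Lemmas \ref{Lem:Uniform} and \ref{Lem:Structure}, $\mu$ is either $m$ or $2m$. Both lemmas have transposed versions, with $m$ and $n$ exchanged.

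If $W$ is a uniform $a\times b$ matrix with $a\le b$, its left kernel has expected size $1+(q^a-1)q^{-b}\le2$. By Jensen's inequality and transposition, a uniform matrix of any size $a\times b$ satisfies
\begin{align}
\E[\rank W]\ge\min(a,b)-1.\label{Eq:Rank}
\end{align}

\begin{lemma}\label{Lem:Uniform}
Let $M\in\F^{\mu\times n}$ be random, with $H(M\mid\eta)\ge\mu n-o(mn)$. Then $H(UMB\mid\eta,B)=p\,\E[\dim U]-o(mp)$ for every subspace $U\subseteq\F^{1\times\mu}$ determined by $\eta$.
\end{lemma}
\begin{proof}
Multiply $M$ by $w=\lfloor n/p\rfloor$ independent copies of $B$. By (\ref{Eq:Rank}),
\[
H(M\mid\eta)\le wH(MB\mid\eta,B)+\mu(n-wp+1).
\]
Since $w\ge n/(2p)$, this gives $H(MB\mid\eta,B)\ge\mu p-o(mp)$. The claim follows because $H(MB\mid UMB,\eta,B)\le p(\mu-\E[\dim U])$.
\end{proof}

We next state the two results that we import from additive combinatorics. For random variables $X,Y$ in a finite abelian group, the Ruzsa distance is $d[X;Y]=H(X^\circ-Y^\circ)-\frac12H(X)-\frac12H(Y)$, where $X^\circ,Y^\circ$ are independent copies of $X,Y$.
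\begin{itemize}
\item \textit{Entropic Balog--Szemer\'edi--Gowers lemma} \cite[Lemma A.2]{GGMT1}. For jointly distributed $X,Y$,
\begin{align}
\sum_z\Pr[X+Y=z]\;d\big[(X\mid X+Y=z);(Y\mid X+Y=z)\big]\le3I(X;Y)+2H(X+Y)-H(X)-H(Y).\label{Eq:BSG}
\end{align}
\item \textit{Entropic polynomial Freiman--Ruzsa theorem} \cite[Theorem 1.3]{GGMT2}. If the group is annihilated by an integer $r\ge2$, then for all $X,Y$ there is a subgroup $P$ such that
\begin{align}
d[X;\mathrm{Unif}(P)]\le O(r^3)\,d[X;Y].\label{Eq:PFR}
\end{align}
\end{itemize}

In the following structure lemma, $\xi$ will be the shares of some servers and $\zeta^B$ their answers.

\begin{lemma}\label{Lem:Structure}
Let $M\in\F^{\mu\times n}$ and $\xi$ be jointly distributed. For each value of $B$, let $\zeta^B$ be a function of $\xi$, and suppose that $H(\zeta^B\mid B)=O(mp)$. Then there are a light $\theta$ and a subspace $U\subseteq\F^{1\times\mu}$ determined by $\theta$ such that
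\begin{align}
H(UM\mid\xi,\theta)&=o(mn),\label{Eq:Known}\\
H(MB\mid UMB,\zeta^B,\theta,B)&\ge p(\mu-\E[\dim U])-o(mp).\label{Eq:Unknown}
\end{align}
In particular, $I(MB;\zeta^B\mid UMB,\theta,B)=o(mp)$.
\end{lemma}

\begin{proof}
\textit{Step 1: Stabilizing the entropy of a new product.} Let $r$ be the characteristic of $\F$. Let $B_1,B_2,\dots$ be independent uniform matrices in $\F^{n\times p}$, independent of $(M,\xi)$, and put $X_j=MB_j$. Let $\Gamma_t$ consist of $B_1,\dots,B_t$ and the answers $\zeta^{c_1B_1+\dots+c_tB_t}$ for all nonzero $c\in\F_r^t$. Define
\begin{align}
h_t=H(X_{t+1}\mid X_1,\dots,X_t,\Gamma_{t+1}).
\end{align}
We use the following symmetry repeatedly. An invertible $\F_r$-linear substitution of $B_1,\dots,B_t$ preserves their joint law with $(M,\xi)$, applies the same substitution to $X_1,\dots,X_t$, and changes $\Gamma_t$ by a bijection.

Exchanging $B_{t+1}$ and $B_{t+2}$ shows that $0\le h_{t+1}\le h_t\le\mu p$. Let $T\to\infty$ so slowly that $r^{2T}p/\min(m,n)\to0$, and put $\delta=\mu p/T$. There is a $t\le2T-2$ with
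\begin{align}
h_t-h_{t+2}\le\delta.\label{Eq:Stable}
\end{align}
Set $\theta=(X_1,\dots,X_{t+2},\Gamma_{t+2})$. Its entropy is at most $2T(\mu+n)p+r^{2T}O(mp)$, so it is light.

\textit{Step 2: Finding a subgroup.} Write $X,X',X''$ for $X_{t+1},X_{t+2},X_{t+3}$, and let $\Lambda=(X_1,\dots,X_t,\Gamma_{t+2})$. By symmetry, $X$, $X'$ and $X+X'$ have the same conditional entropy given $\Lambda$, which is at most $h_t$. Also,
\[
H(X\mid X',\Lambda)=H(X\mid X+X',\Lambda)=h_{t+1}.
\]
Thus $I(X;X'\mid\Lambda)\le\delta$. Apply (\ref{Eq:BSG}) for each value of $\Lambda$, and then (\ref{Eq:PFR}) for each value of $(\Lambda,X+X')$. We obtain an additive subgroup $P$ of $\F^{\mu\times p}$, determined by $(\Lambda,X+X')$, such that the conditional law of $X$ is at average distance $O(\delta)$ from $\mathrm{Unif}(P)$.

For any random variable $W$ and any fixed subgroup $P$,
\[
2d[W;\mathrm{Unif}(P)]=H(W\bmod P)+\big(H(W\bmod P)+\log|P|-H(W)\big),
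\]
and both summands are nonnegative. Consequently,
\begin{align}
H(X\bmod P\mid\Lambda,X+X')=O(\delta),\qquad\E[\log|P|]\le h_{t+1}+O(\delta).\label{Eq:Subgroup}
\end{align}

We now transfer this to $B_{t+3}$, which played no part in the choice of $P$. Let $\Lambda'=(\Lambda,X+X',\Gamma_{t+3})$. By symmetry, $H(X''\mid\Lambda')\le h_t$ and $H(X''\mid X+X'',\Lambda')=h_{t+2}$. Hence,
\begin{align}
H(X''\bmod P\mid\Lambda')&\le H(X''\bmod P\mid X+X'',\Lambda')+I(X'';X+X''\mid\Lambda')\nonumber\\
&\stackrel{(a)}{\le}H(X\bmod P\mid\Lambda')+\delta\stackrel{(b)}{=}O(\delta),
\end{align}
where $(a)$ uses $X''=(X+X'')-X$ and (\ref{Eq:Stable}), and $(b)$ uses (\ref{Eq:Subgroup}). The pair $(\theta,\Gamma_{t+3})$ determines $\Lambda'$, and
\[
H(X''\mid\theta,\Gamma_{t+3})=h_{t+2}\ge\E[\log|P|]-O(\delta).
\]
Take $B=B_{t+3}$. Then $\Gamma_{t+3}$ is a function of $(\xi,\theta,B)$, and it determines $(\zeta^B,B)$. Also, $\theta$ determines $P$. It follows that
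\begin{align}
H(MB\bmod P\mid\xi,\theta,B)&=O(\delta),\label{Eq:P1}\\
H(MB\mid MB\bmod P,\zeta^B,\theta,B)&\ge\E[\log|P|]-O(\delta).\label{Eq:P2}
\end{align}

\textit{Step 3: From a subgroup to a space of rows.} Fix a value $\vartheta$ of $\theta$. For additive subgroups $S$ of $\F^{\mu\times p}$, define
\[
\phi(S)=H(MB\bmod S\mid\xi,B,\theta=\vartheta),\qquad\psi(S)=\sqrt T\,\phi(S)+\log|S|.
\]
The residues modulo $S$ and $S'$ together determine the residue modulo $S\cap S'$, and each of them determines the residue modulo $S+S'$. Therefore $\phi(S\cap S')+\phi(S+S')\le\phi(S)+\phi(S')$. The same inequality holds for $\psi$, because $|S\cap S'||S+S'|=|S||S'|$. So the minimizers of $\psi$ are closed under intersection. Let $S^*$ be the smallest one. Comparing it with the whole group, and then with $S^*\cap P$, gives
\begin{align}
\phi(S^*)\le\mu p/\sqrt T,\qquad\log|S^*|-\log|S^*\cap P|\le\sqrt T\,\phi(P).\label{Eq:Minimizer}
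\end{align}

For $g\in\mathrm{GL}_p(\F)$, the matrix $Bg^{-1}$ is uniform, so $\psi(Sg)=\psi(S)$. Hence $S^*g=S^*$. Every $p\times p$ matrix is a sum of invertible matrices, so $S^*$ is closed under right multiplication by all $p\times p$ matrices. It therefore consists of all matrices whose columns lie in some $\F$-subspace of $\F^\mu$. Let $U$ be the annihilator of that subspace. Given $\theta$, the variables $MB\bmod S^*$ and $UMB$ determine each other, and $\log|S^*|=p(\mu-\dim U)$.

By (\ref{Eq:Minimizer}), $H(UMB\mid\xi,\theta,B)=o(mp)$. Using $\lceil n/p\rceil$ independent copies of $B$ and (\ref{Eq:Rank}), we get $H(UM\mid\xi,\theta)\le\lceil n/p\rceil\,o(mp)+\mu$. This proves (\ref{Eq:Known}). Finally,
\begin{align}
H(MB\mid UMB,\zeta^B,\theta,B)&\ge H(MB\mid MB\bmod(S^*\cap P),\zeta^B,\theta,B)\nonumber\\
&\stackrel{(a)}{\ge}\E[\log|S^*\cap P|]-O(\delta)\nonumber\\
&\stackrel{(b)}{\ge}\E[\log|S^*|]-O(\sqrt T\delta),
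\end{align}
where $(a)$ follows from (\ref{Eq:P2}) because a coset of $P$ splits into $|P|/|S^*\cap P|$ cosets of $S^*\cap P$, and $(b)$ follows from (\ref{Eq:Minimizer}) and (\ref{Eq:P1}). Since $\sqrt T\delta=o(mp)$, this proves (\ref{Eq:Unknown}).
\end{proof}

The last lemma counts linear forms in a pair of matrices, as in Example \ref{Ex:Three}. The \emph{support} of a subspace $\widehat U\subseteq\F^m\times\F^m$ is the span in $\F^m$ of both components of all its elements.

\begin{lemma}\label{Lem:Count}
Let $\widehat U\subseteq\F^m\times\F^m$ and $\widehat V\subseteq\F^n\times\F^n$ be subspaces with supports $U$ and $V$. Let $\Omega\subseteq(\F^m\otimes\F^n)^2$ be spanned by all $(u\otimes x,u'\otimes x)$ with $(u,u')\in\widehat U$, $x\in\F^n$, and all $(y\otimes v,y\otimes v')$ with $(v,v')\in\widehat V$, $y\in\F^m$. Then
\begin{align}
\dim\Omega\ge\tfrac12\,(n\dim U+m\dim V).
\end{align}
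\end{lemma}
\begin{proof}
Choose $(u_1,u_1'),\dots,(u_a,u_a')\in\widehat U$ successively, each enlarging the span of the components chosen so far, until this span is $U$. Write $\F^m=E_1\oplus\dots\oplus E_{a+1}$, where $E_1\oplus\dots\oplus E_i$ is the span after $i\le a$ steps. For $i\le a$, the projections $e_i,e_i'$ of $u_i,u_i'$ to $E_i$ span $E_i$, so $\dim E_i\in\{1,2\}$. Define $(v_j,v_j')$, $\F^n=F_1\oplus\dots\oplus F_{b+1}$ and $f_j,f_j'$ from $\widehat V$ in the same way.

Order the blocks $(E_i\otimes F_j)^2$ lexicographically. For $i\le a$ and $x\in F_j$, the vector $(u_i\otimes x,u_i'\otimes x)$ equals $(e_i\otimes x,e_i'\otimes x)$ in block $(i,j)$ and vanishes in later blocks. For $j\le b$ and $y\in E_i$, the vector $(y\otimes v_j,y\otimes v_j')$ equals $(y\otimes f_j,y\otimes f_j')$ in block $(i,j)$ and vanishes in later blocks. If these leading terms span a space of dimension $d_{ij}$ in block $(i,j)$, then $\dim\Omega\ge\sum_{i,j}d_{ij}$.

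We have $d_{ij}\ge\dim F_j$ if $i\le a$, and $d_{ij}\ge\dim E_i$ if $j\le b$. Suppose that both conditions hold and $\dim E_i=\dim F_j=2$. A nonzero vector common to the two families would make $x$ proportional to both $f_j$ and $f_j'$, which is impossible. So $d_{ij}=4$ in this case. Thus $d_{ij}\ge\dim E_i\dim F_j$ whenever both conditions hold, and $d_{ij}\ge\frac12\dim E_i\dim F_j$ whenever exactly one holds. Summing over the blocks gives the claim.
\end{proof}

\subsection{Converse}
Let $k\ge2$, and consider a sequence of schemes whose two rates tend to $k/N$. Write $X=AB$ and $Z_i=Z_i^B$. Let $\bH$ and $\bI$ denote entropy and mutual information, conditioned on $B$ and divided by $mp$. We write $\approx$ for equality up to $o(1)$. The rate assumption gives $\sum_i\bH(Z_i)\le N/k+o(1)$. We will use twice the Shannon inequality
\begin{align}
H(Z\mid W)\le H(Z\mid W_1,W)+H(Z\mid W_2,W)+I(W_1;W_2\mid W).\label{Eq:Common}
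\end{align}

\textit{Step 1: Consequences of operating at capacity.} Let $\theta$ be light and $|\cL|=\ell$. By (\ref{Eq:Secure}), $H(A\mid\tA_\cL,\theta)\ge mn-o(mn)$. Therefore,
\begin{align}
1+\bH(Z_{\cL^c}\mid Z_\cL,X,\theta)&\stackrel{(a)}{\approx}\bH(X\mid Z_\cL,\theta)+\bH(Z_{\cL^c}\mid Z_\cL,X,\theta)\nonumber\\
&\stackrel{(b)}{=}\bH(Z_{\cL^c}\mid Z_\cL,\theta)\le\sum_{i\notin\cL}\bH(Z_i),\label{Eq:Tight}
\end{align}
where $(a)$ follows from Lemma \ref{Lem:Uniform} and $(b)$ from (\ref{Eq:Decode}). The average of the last sum over $\cL$ is at most $1+o(1)$. So every expression in (\ref{Eq:Tight}) is $\approx1$ for every $\cL$. Comparing two sets $\cL$ that differ in one server, which is possible since $\ell\ge1$, gives $\bH(Z_i)\approx1/k$ for all $i$. We conclude that, for all $i$, all $\cL$ of size $\ell$ and all light $\theta$,
\begin{align}
\bH(Z_{\cL^c}\mid Z_\cL,X)&\approx0,\label{Eq:Determined}\\
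\bH(Z_i\mid Z_{[1:N]\setminus\{i\}},\theta)&\approx1/k.\label{Eq:Independent}
\end{align}
The same statements hold for the left answers.

Fix a set $\cT$ of $\ell-1$ servers. Since $k\ge2$, at least three servers lie outside $\cT$. Call three of them $1,2,3$, with $3$ being the server in (\ref{Eq:PerServer}). From now on, $\cL=\cT\cup\{1\}$. To avoid repeatedly extracting subsequences, we let $\lim$ denote the limit along a fixed free ultrafilter.

\textit{Step 2: The rows on which an answer depends.} Let $\theta$ be light, and let $U\subseteq\F^{1\times m}$ be a subspace determined by $\theta$. We say that $(\theta,U)$ \emph{explains} server $j\in\{2,3\}$ if
\begin{align}
\bH(Z_j\mid Z_\cL,UX,\theta)\approx0.
\end{align}
By (\ref{Eq:Determined}), the whole space explains both servers.

Suppose that $(\theta,U)$ and $(\theta',U')$ are defined on the same probability space and both explain $j$. Apply Lemma \ref{Lem:Uniform}, with $\eta=(\tA_\cL,\theta,\theta')$, to $U$, $U'$, $U+U'$ and $U\cap U'$. Its conclusion persists when $\tA_\cL$ is replaced by $Z_\cL$, since the dimension is always an upper bound. The dimension formula then gives
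\[
\bI\big(UX;U'X\mid(U\cap U')X,Z_\cL,\theta,\theta'\big)\approx0.
\]
By (\ref{Eq:Common}), the pair $((\theta,\theta'),U\cap U')$ also explains $j$.

Fix $\varepsilon>0$. For $j=2,3$, choose an explaining sequence $(\theta_j,U_j)$ for which $\lim\E[\dim U_j]/m$ is within $\varepsilon$ of the infimum over all explaining sequences. By the intersection property, every $(\theta,U)$ that explains $j$, however it is coupled to $\theta_j$, satisfies
\begin{align}
\lim\frac1m\E\big[\dim U_j-\dim(U_j\cap U)\big]\le\varepsilon.\label{Eq:Minimal}
\end{align}
Make the same two choices for the left answers. Realize the four light variables conditionally independently given $(A,\tA_{[1:N]})$, and let $\theta_0$ be their tuple. Then
\begin{align}
\frac1m\E[\dim(U_2+U_3)]\ge\bH\big((U_2+U_3)X\mid Z_\cL,\theta_0\big)\stackrel{(a)}{\ge}\bH(Z_2,Z_3\mid Z_\cL,\theta_0)-o(1)\stackrel{(b)}{\ge}\frac2k-o(1),\label{Eq:TwoOverK}
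\end{align}
where $(a)$ holds because $U_j$ explains $j$, and $(b)$ follows from (\ref{Eq:Independent}).

\textit{Step 3: A second matrix.} Let $(A',\tA'_{[1:N]})$ be a conditionally independent copy of $(A,\tA_{[1:N]})$ given $(\tA_\cL,\theta_0)$. Primes now refer to this copy. The two copies have the same joint law with $\theta_0$, and $\tA_\cL'=\tA_\cL$. Security and the lightness of $\theta_0$ give
\begin{align}
H(A,A'\mid\tA_\cL,\theta_0)=2H(A\mid\tA_\cL,\theta_0)\ge2mn-o(mn).\label{Eq:PairUniform}
\end{align}
Put $\xi=(\tA_\cT,\tA_2,\tA_3')$. Then
\begin{align}
H(A,A'\mid\xi)&\ge H(A\mid\tA_\cT,\tA_2)+H(A'\mid A,\tA_\cT,\tA_2)-H(\tA_3'\mid\tA_\cT)\nonumber\\
&\stackrel{(a)}{\ge}mn+H(A'\mid\tA_\cL,\theta_0)-H(\tA_3\mid\tA_\cT)\nonumber\\
&\ge2mn-H(\tA_3\mid\tA_\cT)-o(mn),\label{Eq:Lower}
\end{align}
where $(a)$ uses security for $\cT\cup\{2\}$ and the conditional independence of the copies.

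Apply Lemma \ref{Lem:Structure} to $\xi$, with
\[
M=\begin{bmatrix}A\\A'\end{bmatrix},\qquad\zeta^B=(Z_\cT,Z_2,Z_3').
\]
This gives a light $\theta$ and a subspace $\widehat U\subseteq\F^m\times\F^m$. Apply the transposed lemma to $[A\ \ A']$, the same $\xi$, and the left answers of the same servers. This gives a second light variable and a subspace $\widehat V\subseteq\F^n\times\F^n$. Let $U,V$ be the supports of $\widehat U,\widehat V$.

The space $\Omega$ of Lemma \ref{Lem:Count} is the span of the linear forms $(uA+u'A')x$ and $y(Av+A'v')$. By (\ref{Eq:Known}), the two light variables and the values of all these forms have joint entropy $o(mn)$ given $\xi$. Hence $H(A,A'\mid\xi)\le2mn-\E[\dim\Omega]+o(mn)$. Together with (\ref{Eq:Lower}) and Lemma \ref{Lem:Count}, this yields
\begin{align}
\frac{H(\tA_3\mid\tA_\cT)}{mn}\ge\frac{\E[\dim U]}{2m}+\frac{\E[\dim V]}{2n}-o(1).\label{Eq:Supports}
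\end{align}

\textit{Step 4: The supports are large.} We claim that $(\theta,U)$ explains server $2$ in the first copy and server $3$ in the second. Let $X'=A'B$. Given $\theta$, the pair $(UX,UX')$ is a function of $MB$ and determines $\widehat UMB$. So the last assertion of Lemma \ref{Lem:Structure} implies
\begin{align}
\bI(X,X';Z_\cT,Z_2,Z_3'\mid UX,UX',\theta)\approx0.\label{Eq:NoMore}
\end{align}
Apply (\ref{Eq:Determined}) to $\cT\cup\{3\}$ in the second copy and to $\cL$ in the first. Since $Z_\cL'=Z_\cL$, we get $\bH(Z_1\mid Z_\cT,Z_3',X')\approx0$ and $\bH(Z_2\mid Z_\cT,Z_1,X)\approx0$. Thus $\bH(Z_2\mid Z_\cT,Z_3',X,X')\approx0$, and (\ref{Eq:NoMore}) strengthens this to
\[
\bH(Z_2\mid Z_\cT,Z_3',UX,UX',\theta)\approx0.
\]
We also have $\bH(Z_3'\mid Z_\cL,X')\approx0$ by (\ref{Eq:Determined}). Hence, with $W=(Z_\cL,UX,\theta)$,
\[
\bH(Z_2\mid X',W)\approx0,\qquad\bH(Z_2\mid X,W)\approx0.
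\]
By (\ref{Eq:PairUniform}), the lightness of $\theta$ and Lemma \ref{Lem:Uniform}, $\bH(X,X'\mid Z_\cL,\theta)\approx2$. Therefore,
\[
\bI(X;X'\mid W)\le1-\bH(X'\mid X,Z_\cL,\theta)\approx0.
\]
Now (\ref{Eq:Common}) gives $\bH(Z_2\mid W)\approx0$, which is the first half of the claim. Exchanging $(Z_2,X)$ with $(Z_3',X')$ proves the second half.

The spaces $U_2,U_3$ are determined by $\theta_0$, so they are common to both copies. We may therefore apply (\ref{Eq:Minimal}) with $j=2$ in the first copy and with $j=3$ in the second. Since
\[
\dim U\ge\dim(U_2+U_3)-\sum_{j=2}^3\big(\dim U_j-\dim(U_j\cap U)\big),
\]
(\ref{Eq:TwoOverK}) gives $\lim\E[\dim U]/m\ge2/k-2\varepsilon$. The transposed argument gives $\lim\E[\dim V]/n\ge2/k-2\varepsilon$. Substitute these bounds in (\ref{Eq:Supports}). As $\varepsilon$ and the ultrafilter were arbitrary, (\ref{Eq:PerServer}) follows.

Summing (\ref{Eq:PerServer}) over the servers gives $\sigma^*\ge2N/k$, which matches Section \ref{Sec:Scheme}. For the randomness,
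\[
H(\tA_{[1:N]}\mid A)\ge H(\tA_\cL\mid A)=H(\tA_\cL)\ge\sum_{i\in\cL}H(\tA_i\mid\tA_{\cL\setminus\{i\}})\ge\Big(\frac{2\ell}k-o(1)\Big)mn.
\]
Theorem \ref{Thm:Capacity} is proved.

\section{Minimum Upload with $\ell$ Colluding Servers\label{Sec:Minimum}}
We turn to the other operating point, where the user uploads no more than in \cite{CT}.

\begin{theorem}\label{Thm:Minimum}
For the $(N,\ell)$ problem of Section \ref{Sec:Model}, every pair of rates achievable with $\sigma=N/(N-\ell)$ satisfies
\begin{align}
\Rr\Rl\le\frac{N-\ell}{N^2}.\label{Eq:Hyperbola}
\end{align}
Every pair that satisfies (\ref{Eq:Hyperbola}) with equality and has $\Rr,\Rl\ge2/N$ is achievable with this upload cost. In particular, if $N-\ell\ge4$, the largest common rate is $\sqrt{N-\ell}/N$.
\end{theorem}

To compare the two theorems, take $N=100$ and $\ell=1$. The row scheme uploads about $1.01$ times the size of $A$ and has rates $0.99$ and $0.01$. At that upload cost, the best common rate is about $0.0995$. Rate $0.99$ on both sides requires an upload cost of about $2.02$.

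\begin{example}\label{Ex:Five}
$(N=5,\ell=1)$ Let $x_1,\dots,x_5\in\F$ be distinct. The user draws shares of size $(m/2)\times(n/2)$ uniformly subject to
\begin{align}
A=\sum_{i=1}^5\begin{bmatrix}I\\x_iI\end{bmatrix}\tA_i\begin{bmatrix}I&x_i^2I\end{bmatrix}
=\sum_{i=1}^5\begin{bmatrix}\tA_i&x_i^2\tA_i\\x_i\tA_i&x_i^3\tA_i\end{bmatrix}.
\end{align}
Any four terms give an invertible Vandermonde system, so this is a spanning family. The upload cost is $5/4$ and both rates are $2/5$, which meets (\ref{Eq:Hyperbola}).
\end{example}

Example \ref{Ex:Five} combines the grid partition of \cite{Dutta,Yu} with the parity-check form of Section \ref{Sec:Scheme}. It relies on the factorization $4=2\cdot2$. To attain the curve (\ref{Eq:Hyperbola}), we need a substitute for a grid whose side lengths are not integers.

\subsection{Proof of Theorem \ref{Thm:Minimum}: Achievable Scheme}
Let $c,c'\ge2$ be real numbers with $cc'=k$. We achieve $(N/k,c/N,c'/N)$. For a large integer $s$, put $\gamma=s^{-1/2}$, $m_0=\lfloor(1-\gamma)cs\rfloor$ and $n_0=\lfloor(1-\gamma)c's\rfloor$. Draw $G_i\in\F^{m_0\times s}$ and $D_i\in\F^{s\times n_0}$ independently and uniformly. We show that they form a spanning family with positive probability.

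By duality under the trace pairing, (\ref{Eq:Span}) fails to be onto exactly when some nonzero $M\in\F^{n_0\times m_0}$ satisfies $D_iMG_i=0$ for all $i\in\cJ$. We use the standard bound $4q^{\rho(a+b-\rho)}$ on the number of $a\times b$ matrices of rank $\rho$. If $M$ has rank $\rho$, then $D_iMG_i$ is distributed as the product of independent uniform matrices of sizes $s\times\rho$ and $\rho\times s$. Conditioning on the rank $j$ of the first factor gives
\begin{align}
\Pr[D_iMG_i=0]\le\sum_{j=0}^{\min(\rho,s)}4q^{-\rho s+j(\rho-j)}\le4(s+1)q^{-e(\rho)},\qquad
e(\rho)=\begin{cases}\rho s-\rho^2/4,&\rho\le2s,\\s^2,&\rho>2s.\end{cases}
\end{align}
For $1\le\rho\le2s$,
\begin{align}
ke(\rho)-\rho(m_0+n_0-\rho)&=\rho\big[ks-m_0-n_0-\rho(k/4-1)\big]\nonumber\\
&\stackrel{(a)}{\ge}\rho\big[(k/2+2)s-m_0-n_0\big]\nonumber\\
&\stackrel{(b)}{\ge}\rho\big[(c+c')s-m_0-n_0\big]\ge\sqrt s,
\end{align}
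where $(a)$ uses $k\ge4$ and $\rho\le2s$, and $(b)$ uses $(c-2)(c'-2)\ge0$. For $2s<\rho\le\min(m_0,n_0)$, the same quantity is at least $ks^2-m_0n_0\ge\sqrt s$. A union bound over $\cJ$, $\rho$ and $M$ shows that the failure probability is at most $s^{O(1)}q^{-\sqrt s}$. So a spanning family exists for all large $s$.

For general $m,n$, form block-diagonal matrices from $\lceil m/m_0\rceil$ copies of $G_i$ and from $\lceil n/n_0\rceil$ copies of $D_i$. The map (\ref{Eq:Span}) acts separately on each $m_0\times n_0$ tile, so it remains onto. It also remains onto after we delete the surplus rows of the first matrix and the surplus columns of the second. Let $s\to\infty$ with $s=o(\min(m,n))$. Then $m'/m\to1/c$ and $n'/n\to1/c'$, and (\ref{Eq:Performance}) gives the required triple.

\subsection{Proof of Theorem \ref{Thm:Minimum}: Converse}
Because the costs are entropies, a scheme may choose at random among several allocations of storage and download. The next lemma constrains each allocation separately. For a vector $a\in\mathbb{R}^N$, write $a(\cJ)=\sum_{i\in\cJ}a_i$.

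\begin{lemma}\label{Lem:Profile}
If $(\sigma,\Rr,\Rl)$ is achievable with positive rates, there is a random vector $(s,a,b)\in[0,\infty)^{3N}$ such that
\begin{align}
\E\sum_is_i\le\sigma,\qquad\E\sum_ia_i\le\frac1{\Rr},\qquad\E\sum_ib_i\le\frac1{\Rl},\label{Eq:Means}
\end{align}
and, almost surely, for all disjoint sets $\cL,\cJ$ with $|\cL|\le\ell$,
\begin{align}
s\big((\cL\cup\cJ)^c\big)+a(\cJ)\,b(\cJ)\ge1.\label{Eq:Profile}
\end{align}
\end{lemma}
\begin{proof}
For each $\cJ$, apply Lemma \ref{Lem:Structure} with $M=A$, $\xi=\tA_{\cJ^c}$ and $\zeta^B=Z^B_{\cJ^c}$ to obtain $(\theta_\cJ,U_\cJ)$. The transposed lemma gives $(\theta'_\cJ,V_\cJ)$. Realize all of these on one probability space, and put
\[
\alpha_\cJ=1-\frac{\dim U_\cJ}m,\qquad\beta_\cJ=1-\frac{\dim V_\cJ}n.
\]
Let $\bar\alpha_\cJ,\bar\beta_\cJ$ be these numbers rounded down to multiples of $1/\min(m,n)$, and let $\tau$ list all the rounded values. Then $H(\tau)=O(\log\min(m,n))$, which is negligible compared with both $mp$ and $np$. Let $H_\tau$ denote entropy conditioned on the realized value of $\tau$, viewed as a function of $\tau$. With $C$ uniform and independent of everything else, define
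\[
s_i=\frac{H_\tau(\tA_i)}{mn},\qquad a_i=\frac{H_\tau(Z_i^B\mid B)}{mp},\qquad b_i=\frac{H_\tau(Y_i^C\mid C)}{np}.
\]
These satisfy (\ref{Eq:Means}) up to $o(1)$. Below, $\epsilon$ denotes nonnegative functions of $\tau$ whose means tend to zero.

The quantity $H_\tau(AB\mid U_\cJ AB,Z^B_{\cJ^c},\theta_\cJ,B)/(mp)$ is at most $\E[\alpha_\cJ\mid\tau]$. By (\ref{Eq:Unknown}), its mean is at least $\E[\alpha_\cJ]-o(1)$. It is therefore at least $\bar\alpha_\cJ-\epsilon$. By (\ref{Eq:Decode}), it is also at most $a(\cJ)$. Thus $\bar\alpha_\cJ\le a(\cJ)+\epsilon$, and likewise $\bar\beta_\cJ\le b(\cJ)+\epsilon$. Since $\bar\alpha_\cJ,\bar\beta_\cJ\in[0,1]$, we get $\bar\alpha_\cJ\bar\beta_\cJ\le a(\cJ)b(\cJ)+\epsilon$.

By (\ref{Eq:Known}), the tuple $(\theta_\cJ,\theta'_\cJ,U_\cJ A,AV_\cJ)$ has entropy $o(mn)$ given $\tA_{\cJ^c}$. This tuple confines $A$ to an affine space of dimension $\alpha_\cJ\beta_\cJ mn$. Hence,
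\begin{align}
1-\epsilon\stackrel{(a)}{\le}\frac{H_\tau(A\mid\tA_\cL)}{mn}\le s\big((\cL\cup\cJ)^c\big)+\frac{H_\tau(A\mid\tA_{\cJ^c})}{mn}\le s\big((\cL\cup\cJ)^c\big)+a(\cJ)b(\cJ)+\epsilon,
\end{align}
where $(a)$ holds because the fraction to its right is at most $1$ and, by (\ref{Eq:Secure}), has mean $1-o(1)$.

The vectors $(s,a,b)$ are nonnegative with bounded means, so a subsequence converges in distribution. The limit satisfies the closed conditions (\ref{Eq:Profile}) almost surely, and it satisfies (\ref{Eq:Means}) by Fatou's lemma.
\end{proof}

To prove (\ref{Eq:Hyperbola}), we may assume that both rates are positive. Take $\cJ=\emptyset$ in (\ref{Eq:Profile}). Every $k$ of the $s_i$ sum to at least $1$, so $\sum_is_i\ge N/k$. Since $\sigma=N/k$, equality holds almost surely. Then every $k$ of the $s_i$ sum to exactly $1$. As $k<N$, this forces $s_i=1/k$ for all $i$. Taking $\cJ=\{i\}$ and $|\cL|=\ell$ now gives $a_ib_i\ge1/k$. By the Cauchy--Schwarz inequality,
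\begin{align}
\frac1{\sqrt{\Rr\Rl}}\ge\Big(\E\sum_ia_i\Big)^{1/2}\Big(\E\sum_ib_i\Big)^{1/2}\ge\E\sum_i\sqrt{a_ib_i}\ge\frac N{\sqrt k}.
\end{align}
Theorem \ref{Thm:Minimum} is proved.

\subsection{Extending Theorem \ref{Thm:Minimum} to Near-Minimum Upload}
Let $\Pi(\sigma)$ be the supremum of $\Rr\Rl$ over the pairs achievable with upload cost $\sigma$. For fixed $\ell$, the next result shows that $\Pi(\sigma)=\Theta(\sigma-1)$ whenever $N/k\le\sigma\le3/2$, with constants independent of $N$. Its form resembles Golynski's bounds for succinct data structures with two reciprocal types of query \cite{Golynski}, which concern cell probes rather than download.

\begin{theorem}\label{Thm:Near}
For the $(N,\ell)$ problem of Section \ref{Sec:Model} and $N/(N-\ell)\le\sigma<2$,
\begin{align}
\frac{\sigma-1}{(\ell+1)\sigma^2}\le\Pi(\sigma)\le\frac{4(\sigma-1)}{(2-\sigma)^2}.
\end{align}
\end{theorem}
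\begin{proof}
Let $j=\lceil\ell/(\sigma-1)\rceil$. Then $j\le k$ and $j\le(\ell+1)/(\sigma-1)$. Run the scheme (\ref{Eq:RowScheme}) on $j+\ell$ of the servers. Its upload cost is $1+\ell/j\le\sigma$, and the product of its rates is $j/(j+\ell)^2\ge1/(j\sigma^2)$. This proves the lower bound. If $j\ge4$, Theorem \ref{Thm:Minimum} attains the same product with equal rates.

For the upper bound, fix a realization of $(s,a,b)$ in Lemma \ref{Lem:Profile}. Relabel the servers so that $s_1$ is largest, and put $z=\sum_is_i-1\ge\ell/k>0$. With $\cL=\{1\}$, (\ref{Eq:Profile}) reads
\begin{align}
a(\cJ)b(\cJ)\ge s(\cJ)+s_1-z\qquad\text{for all }\cJ\subseteq[2:N].
\end{align}
In particular, $s_1\le z$. Go through servers $2,\dots,N$ and collect them into groups, closing a group $\cJ$ as soon as $s(\cJ)\ge2z-s_1$. Each closed group has $s(\cJ)\le2z$ and $a(\cJ)b(\cJ)\ge z$. The servers left over have total storage below $2z-s_1$. If there are $g$ closed groups, then $1+z-s_1\le2zg+2z-s_1$, so $g\ge(1-z)/(2z)$. Therefore,
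\begin{align}
\Big(\sum_ia_i\Big)^{1/2}\Big(\sum_ib_i\Big)^{1/2}\ge g\sqrt z\ge\frac{1-z}{2\sqrt z}.
\end{align}
The last expression is convex and decreasing on $z>0$, and $\E[z]\le\sigma-1$. Take expectations, applying the Cauchy--Schwarz inequality on the left and Jensen's inequality on the right. We obtain $(\Rr\Rl)^{-1/2}\ge(2-\sigma)/(2\sqrt{\sigma-1})$, which is the upper bound.
\end{proof}

\section{Conclusions\label{Sec:Conclusion}}
We considered a large uniform private matrix that is shared once and then multiplied by thin public matrices on either side. When $\ell\ge1$ and $N-\ell\ge2$, keeping the one-sided capacity on both sides doubles the optimal upload and randomness, even for nonlinear schemes. When the upload is kept at its minimum and $N-\ell\ge4$, the best common rate is $\sqrt{N-\ell}/N$. Three questions remain open: $(a)$ the exact tradeoff between these two operating points, where the bounds of Theorem \ref{Thm:Near} differ by a factor that grows with $\ell$ and as $\sigma$ approaches $2$; $(b)$ the boundary at minimum upload when the smaller rate lies strictly between $1/N$ and $2/N$, which includes the common rate for $N-\ell\in\{2,3\}$; and $(c)$ whether (\ref{Eq:PerServer}) holds without the $o(1)$ term for matrices of fixed size.

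\end{document}
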